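# The Price of Sequential Multiple Testing for Structured Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Arias-Castro showed that when sparse signals are placed at random, testing hypotheses in a stream costs nothing to first order. We determine what it costs when the signals have an arbitrary structure. In the asymptotically generalized Gaussian model, every static procedure can be converted into a sequential one that controls the FDR at all times. On every configuration of signals, its false non-discovery rate at signal strength $r$ is asymptotically at most the static risk averaged over the strengths in $[0,r]$. This bound is exact: we characterize all pairs of optimal static and sequential risk curves, and every pair that the bound allows does occur. We also show that LOND attains the static selection boundary, which Chen and Arias-Castro left open.

## 1 Introduction

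Hypotheses $\mathbb H_1,\mathbb H_2,\dots$ arrive with P-values $P_1,P_2,\dots$. A *sequential* procedure must decide $\mathbb H_i$ irrevocably from $P_1,\dots,P_i$, whereas a *static* procedure sees all $n$ P-values first. Chen and Arias-Castro (2017) asked how much power the sequential constraint costs. They placed $n^{1-\beta}$ signals at random, with mean $\sqrt{2r\log n}$ in the normal case. They found that the sequential method LORD has vanishing risk when $r>\beta$, just like the static method of Benjamini and Hochberg (1995).

With random placement, neither the past nor the future says much about the current hypothesis. This changes when signals come in clusters, recur across replications, or follow any other pattern. A static procedure can then succeed far below $r=\beta$, by using later observations to interpret earlier ones.

We answer the question for all such patterns. For an arbitrary prior on sets of $n^{1-\beta+o(1)}$ signals, let $S(r)$ and $T(r)$ be the limiting optimal static and sequential risks. Both are nonincreasing and vanish beyond $\beta$. We prove that

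$$
S(r)\ \le\ T(r)\ \le\ \frac1r\int_0^r S(u)\,du, \tag{1}
$$

and that **there is no other constraint**: every such pair of curves comes from some sequence of priors. The upper bound needs no prior. It holds configuration by configuration, against any static procedure, and is achieved with finite-sample FDR control and without knowledge of $r$.

### 1.1 The risk of a procedure

Let $F\subset[n]=\{1,\dots,n\}$ index the false nulls, which we call signals, and let $m=|F|\ge1$. For a procedure with rejection set $R\subset[n]$, put

$$
\mathrm{FDP}(R)=\frac{|R\setminus F|}{|R|\vee1},\qquad \mathrm{FNP}(R)=\frac{|F\setminus R|}{m}.
$$

Their expectations are the false discovery rate (FDR) and the false non-discovery rate (FNR). As in Chen and Arias-Castro (2017), the *risk* is FDR + FNR. Procedures may be randomized.

### 1.2 More related work

LORD and LOND are due to Javanmard and Montanari (2015, 2018). For unstructured signals, the static boundary was found by Arias-Castro and Chen (2017) and sharpened by Abraham, Castillo and Roquain (2021). Sun and Cai (2009) show how a static procedure can gain from hidden Markov structure.

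In the sequential setting, Gang, Sun and Wang (2020) adapt to local structure through estimated local false discovery rates. Hao et al. (2026) study the discoveries lost to decaying thresholds in bursty streams. Xu, Fischer and Ramdas (2026) improve existing online rules, and Fischer, Xu and Ramdas (2024) allow acceptances to be reversed. We know of no comparison between the best sequential and the best static procedure under general structure.

The form of (1) was suggested by Guo, Shamai and Verdú (2005). They proved that in continuous-time Gaussian noise the causal mean squared error equals the noncausal one averaged over smaller signal-to-noise ratios. In discrete time their results give an inequality. Those statements concern Bayes estimation with a known prior and a known signal strength, and they rest on a Gaussian identity. Theorem 1 below is frequentist, covers non-Gaussian noise and includes FDR control. Theorem 2 identifies all attainable pairs of curves.

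As a tool we need a variational formula for the static risk (Proposition 3), for which we claim no originality. It adapts the Bayesian proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik (2022) and the recovery curves of Lee, Pernice, Rajaraman and Zadik (2025). Our use of minimax duality follows the latter paper and Talagrand (2010). The telescoping argument in Proposition 2 is a standard device of sequential prediction (Cesa-Bianchi and Lugosi, 2006).

### 1.3 Content

Section 2 defines the procedures and Section 3 the models. Section 4 states the results, and Section 5 works out an example. The proofs are in Section 6.

## 2 Methods

### 2.1 LOND with predictable weights

Let $q\in(0,1]$ be the desired FDR level and $D(i)$ the number of discoveries among the first $i$ hypotheses. LOND rejects $\mathbb H_i$ when

$$
P_i\le\alpha_i:=\lambda_i\,(D(i-1)+1),\qquad \lambda_i\ge0,\quad \sum_i\lambda_i\le q. \tag{2}
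$$

Following Zhang et al. (2025), we allow $\lambda_i$ to be *predictable*, that is, determined before $P_i$ is seen. Suppose each null P-value is superuniform given the past. Once $\mathbb H_i$ is rejected, there are at least $D(i-1)+1$ discoveries. Writing $\mathrm{FDP}_k$ for the FDP after $k$ tests, we get

$$
\mathbb E\sup_{k\ge1}\mathrm{FDP}_k\le \mathbb E\sum_{i\text{ null}}\frac{\mathbb 1\{P_i\le\alpha_i\}}{D(i-1)+1}\le \mathbb E\sum_i\lambda_i\le q. \tag{3}
$$

So every rule of the form (2) controls the FDR at all times, whatever the signals are.

Given predictable numbers $b_i\in[0,1]$ with partial sums $B_i$ (and $B_0=0$), define

$$
\ell_i[b]=\frac1{\log(e+B_{i-1})}-\frac1{\log(e+B_i)}.
$$

These weights are predictable, and

$$
\sum_i\ell_i[b]\le1,\qquad \ell_i[b]\ge\frac{b_i}{(e+B_n)\log^2(e+n)}\quad(i\le n). \tag{4}
$$

### 2.2 The filtered LOND method

The input is a probability distribution $w$ on the finite subsets of $\mathbb N$, describing plausible patterns of signals. For each integer $j\ge1$, set

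$$
V_{ij}=\frac{1+e^j\,\mathbb 1\{P_i\le e^{-j}\}}2,\qquad W_{ij}=\sum_Aw(A)\prod_{l\in A,\ l\le i}V_{lj},
$$

$$
\rho_{ij}=\frac1{W_{i-1,j}}\sum_{A\ni i}w(A)\prod_{l\in A,\ l<i}V_{lj}.
$$

Thus $\rho_{ij}$ is a Bayesian forecast that $i$ is a signal, in which past P-values below $e^{-j}$ count as evidence. Put $b_{ij}=\rho_{ij}\mathbb 1\{\rho_{ij}\ge10e^{-j}\}$ for $j\ge1$, and $b_{i0}=1$. *Filtered LOND* is the rule (2) with

$$
\lambda_i=q\sum_{j\ge0}\frac{\ell_i[b_{\cdot j}]}{(j+1)(j+2)}. \tag{5}
$$

It is deterministic, depends only on $q$ and $w$, and satisfies (3) for every $w$.

## 3 Models

### 3.1 Asymptotically generalized Gaussian model

Let $\Phi$ be a distribution function with a positive log-concave density $\varphi$ on $\mathbb R$, and let $\bar\Phi=1-\Phi$. We assume that $\Phi$ is asymptotically generalized Gaussian (AGG) with exponent $\gamma\ge1$:

$$
x^{-\gamma}\log\bar\Phi(x)\to-1/\gamma\qquad(x\to\infty).
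$$

This includes the normal and double-exponential laws. With $Z_i$ i.i.d. from $\Phi$, the observations at *strength* $r$ are

$$
X_i=\mu(r)\,\mathbb 1\{i\in F\}+Z_i,\qquad \mu(r)=(\gamma r\log n)^{1/\gamma},\qquad P_i=\bar\Phi(X_i).
$$

We write $\mathrm{risk}(R;F,r)$ and $\mathrm{FNR}(R;F,r)$ accordingly. The level $q$ may be fixed or tend to zero, provided $q=n^{-o(1)}$.

By log-concavity, the most powerful level-$t$ test of one hypothesis has power

$$
G_r(t)=\bar\Phi\big(\bar\Phi^{-1}(t)-\mu(r)\big),
$$

which increases with $r$. Blackwell (1953) proved that if one two-point experiment has at least the power of another at every level, then a Markov kernel maps the first to the second. Hence for $u<r$ we can *degrade* data of strength $r$ to strength $u$, one coordinate at a time and without knowing $F$.

### 3.2 Structured priors

Let $\pi_n$ be any distribution on the nonempty subsets of $[n]$. For $\beta\in(0,1)$, call $(\pi_n)$ *$\beta$-sparse* if $|F|=n^{1-\beta+o(1)}$ uniformly over the support of $\pi_n$. Define

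$$
S_n(r)=\inf_{R\text{ static}}\mathbb E_{\pi_n}\mathrm{risk}(R;F,r),\qquad T_n(r)=\inf_{R\text{ sequential}}\mathbb E_{\pi_n}\mathrm{risk}(R;F,r).
$$

The competing procedures may know $\pi_n$ and $r$, and need not control the FDR. Both functions take values in $[0,1]$, and degrading shows that both are nonincreasing.

We say that $(\pi_n)$ *has curves* $(S,T)$ if $S,T:[0,\infty)\to[0,1]$ are nonincreasing and right-continuous, and $S_n(r)\to S(r)$ and $T_n(r)\to T(r)$ for all but countably many $r$. By Helly's selection theorem, curves always exist along a subsequence.

## 4 Performance analysis

Throughout, an $o(1)$ term may depend on $\Phi$, on the sequence $q$, and on fixed constants such as $r$. Unless it describes the convergence of a given sequence of priors, it is uniform in the configuration, the prior, $w$ and the procedure.

### 4.1 The performance of filtered LOND

**Theorem 1 (From static to sequential).** *For each $n$, let $(R_u)_{u>0}$ be any static procedures such that $u\mapsto\mathrm{risk}(R_u;F,u)$ is measurable for every $F$. There is a distribution $w_n$ such that filtered LOND with input $w_n$, denoted $R^*$, satisfies*

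$$
\mathrm{FNR}(R^*;F,r)\le\frac1r\int_0^r\mathrm{risk}(R_u;F,u)\,du+o(1)
$$

*for every fixed $r>0$, uniformly over all nonempty $F\subset[n]$. The same bound holds if the signals have unequal means, all at least $\mu(r)$.*

The static competitor may be tuned to the strength and to any structure. If its risk on $F$ vanishes at all strengths above $r_0$, then $R^*$ finds at least a fraction $1-r_0/r-o(1)$ of those signals at strength $r$.

*Remark 1.* One procedure can serve all horizons and countably many competitors. If $w_{k,n}$ corresponds to the $k$-th competitor, use $w=\sum_{k,n}w_{k,n}/[k(k+1)n(n+1)]$. By Proposition 2, this adds at most $(2+o(1))/(rm)$ to the bound for each fixed $k$.

*Remark 2.* In general $w_n$ is built from finite but very large convex programs, and we make no claim of computational efficiency. To attain (1) for a given prior on sets of a fixed size, the proof gives an explicit $w$: draw $F$ from the prior and keep each element with probability $1/2$.

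### 4.2 The possible risk curves

**Theorem 2 (Characterization).** *Let $\beta\in(0,1)$, and let $S,T:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous. There is a $\beta$-sparse sequence of priors with curves $(S,T)$ if and only if $S=T=0$ on $[\beta,\infty)$ and*

$$
S(r)\le T(r)\le\frac1r\int_0^rS(u)\,du\qquad\text{for all }0<r<\beta.
$$

The answer does not depend on the noise distribution. It has the following consequences.

- For every static curve $S$, there are priors for which no sequential procedure beats the bound of Theorem 1 at any $r<\beta$.
- The static curve determines the sequential one only when it is constant on $[0,\beta)$. Random placement, where $S=\mathbb 1_{[0,\beta)}$, is such a case. This explains the agreement found by Chen and Arias-Castro.
- The strengths at which the static and sequential risks first vanish can be any two numbers $0<r_0\le r_1\le\beta$.
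- The strengths at which the two risks first drop below $1$ always coincide.

### 4.3 The cost of FDR control

The definition of $T_n$ imposes no error control. Imposing (3) for all configurations, with $q\to0$, leaves the curve $T$ unchanged, by the following result.

**Theorem 3.** *Fix $0<u<r$. For every sequential procedure $R$ there is a randomized procedure $R'$ of the form (2) such that, uniformly over nonempty $F\subset[n]$,*

$$
\mathrm{FNR}(R';F,r)\le\mathrm{risk}(R;F,u)+o(1).
$$

### 4.4 The performance of LOND

For $\lambda_i\propto i^{-\nu}$, Chen and Arias-Castro proved that LOND has vanishing FNR when $r>\beta+(\nu^{1/\gamma}-r^{1/\gamma})^\gamma+\nu-1$. They left open whether it attains the boundary $r=\beta$. It does, for every placement of the signals.

**Theorem 4.** *Let $m_n=n^{1-\beta+o(1)}$, and apply LOND with $\lambda_i\propto i^{-\nu}$ summing to $q$, where $\nu>1$. If $r>\beta+\nu-1$, the FNR tends to zero uniformly over $F\subset[n]$ with $|F|\ge m_n$. With $\lambda_i\propto1/(i\log^2(i+1))$, the condition $r>\beta$ suffices.*

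## 5 An example: replicated screens

Fix an integer $J\ge2$ and form $\lfloor n^{1-\beta}/J\rfloor$ blocks. In each block, a panel of $\lfloor n^\beta\rfloor$ items is screened $J$ times in succession. One uniformly chosen item per block is a signal in all $J$ replicates. We show in Section 6.8 that, when $\beta/r$ is not an integer,

$$
S(r)=\mathbb 1\{r<\beta/J\},\qquad T(r)=\min\{1,\lfloor\beta/r\rfloor/J\}. \tag{6}
$$

Replication divides the static boundary by $J$ and leaves the sequential boundary at $\beta$. The upper bound in (1) is $\min\{1,\beta/(Jr)\}$, so even this simple prior comes within $1/J$ of it for all $r<\beta$.

## 6 Proofs

Write $L=\log n$, and let $g_u(x)=\varphi(x-\mu(u))/\varphi(x)$ be the likelihood ratio at strength $u$.

For a procedure $R$ and an integer $K\ge1$, let $R^\circ$ keep only the first $Km$ rejections of $R$. It is sequential if $R$ is. If $R^\circ\ne R$ then $\mathrm{FDP}(R)\ge1-1/K$, so in all cases

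$$
\mathrm{FNP}(R^\circ)\le\mathrm{FDP}(R)+\mathrm{FNP}(R)+1/K. \tag{7}
$$

### 6.1 Tail estimates

**Lemma 1.** *Fix $r,\delta>0$, and set $G_r(t)=1$ for $t\ge1$.*

*(a) $G_r(n^{-r+\delta})\to1$ and $G_r(n^{-r-\delta})\to0$.*

*(b) For large $n$, $G_r(xn^{-r})\ge xn^{-\delta}$ for all $x\in[1/n,1]$.*

*(c) With $Z\sim\Phi$, $\ \kappa_n:=\sup_{0\le u\le r}\mathbb E\big(L^{-1}\log g_u(Z+\mu(u))-u\big)_+\to0$.*

*Proof.* The AGG property gives $\bar\Phi^{-1}(t)\sim(\gamma\log(1/t))^{1/\gamma}$ as $t\to0$, which implies (a).

For (b), write $x=n^{-a}$ with $a\in[0,1]$. Since $\gamma\ge1$, we have $(r+a)^{1/\gamma}\le r^{1/\gamma}+a^{1/\gamma}$. Hence, for large $n$ and uniformly in $a$,

$$
\bar\Phi^{-1}(n^{-r-a})-\mu(r)\le(\gamma L)^{1/\gamma}\big(a^{1/\gamma}+o(1)\big)\le\big(\gamma(a+\delta/2)L\big)^{1/\gamma}.
$$

The value of $\bar\Phi$ at the last point is at least $n^{-a-\delta}$ for large $n$.

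For (c), let $x_0$ be a mode of $\varphi$. For $x\le x_0$ we have $g_u(x)\le1$. For $x\ge x_0$ we have $\varphi(x)\ge c\,\bar\Phi(x)$ with $c>0$, because the hazard rate is nondecreasing. So for each $\varepsilon>0$ there is $C>0$ with

$$
L^{-1}\log g_u(Z+\mu(u))-u\le C/L+(1+\varepsilon)\big(u^{1/\gamma}+Z_+(\gamma L)^{-1/\gamma}\big)^\gamma-u.
$$

The right side is nonnegative and increasing in $u$. At $u=r$ its expectation tends to $\varepsilon r$, since $\mathbb EZ_+^\gamma<\infty$. ∎

### 6.2 Discoveries of LOND and proof of Theorem 4

In this subsection and the next, $F$ is fixed and each signal has mean at least $\mu(r)$.

**Proposition 1.** *Fix $0<\delta<r$ and apply (2) with predictable weights.*

*(a) The expected number of unrejected signals $i$ with $\lambda_i\ge n^{-r+\delta}/m$ is $o(1)\,m$.*

*(b) Suppose $\lambda_i\ge n^{-\delta/8}\ell_i[b]$ for all $i\le n$, and $\mathbb EB_n\le mn^{\delta/8}$. Then the expected number of unrejected signals $i$ with $b_i\ge n^{-r+\delta}$ is $o(1)\,m$.*

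*Proof.* (a) Call a signal *funded* if $\lambda_i\ge n^{-r+\delta}/m$. This event is predictable. Let $d_*=mn^{-\delta/2}$, and call $d=D(i-1)+1$ the *state* at time $i$. A funded signal in state $d$ is tested at level at least $n^{-r+\delta/2}d/d_*$.

If $d\ge d_*$, it is missed with conditional probability $o(1)$, by Lemma 1(a).

If $d<d_*$, it is rejected with conditional probability at least $n^{-\delta/4}d/d_*$, by Lemma 1(b). At most one rejection occurs in each state. So the expected number of funded signals tested in state $d$ is at most $n^{\delta/4}d_*/d$. Summing over $d<d_*$ gives at most $mn^{-\delta/4}(1+L)$.

(b) By Markov's inequality, $B_n\le mn^{\delta/4}$ except with probability at most $n^{-\delta/8}$. On that event and for large $n$, (4) shows that $b_i\ge n^{-r+\delta}$ implies $\lambda_i\ge n^{-r+\delta/2}/m$. Apply (a) with $\delta/2$. ∎

*Proof of Theorem 4.* For $i\le n$ we have $m\lambda_i\ge n^{1-\beta-\nu+o(1)}$, where $\nu=1$ for the second choice of weights. If $r>\beta+\nu-1$, then for small $\delta$ every signal is funded, and Proposition 1(a) applies. ∎

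### 6.3 Missed signals (filtered LOND)

Define

$$
\mathrm{cost}_w(F,r)=\frac1m\min_{A\subset F}\Big\{|F\setminus A|+\frac{\log(1/w(A))}{rL}\Big\}.
$$

**Proposition 2.** *For every fixed $r>0$, filtered LOND satisfies $\mathrm{FNR}\le\mathrm{cost}_w(F,r)+o(1)$.*

*Proof.* Let $A$ attain the minimum. We may assume that the cost is at most $1$, so that $\log(1/w(A))\le rmL$. Fix $\delta\in(0,r)$, and put $j=\lfloor(r-\delta)L\rfloor$ and $t=e^{-j}\ge n^{-r+\delta}$. We drop the index $j$ from the notation of Section 2.2.

Let $Y_i=\log(W_i/W_{i-1})=\log(1-\rho_i+\rho_iV_i)$. Keeping only the term $A$ in $W_n$ gives

$$
\sum_{i\le n}Y_i\ge\log w(A)+j\sum_{i\in A}\mathbb 1\{P_i\le t\}-m\log2. \tag{8}
$$

For a signal, $Y_i\le j$ always, and $Y_i\le\log6$ if $b_i=0$.

For a null, we use $1-\rho_i+\rho_iV_i\le(1-\rho_i/2)(1+\rho_i\mathbb 1\{P_i\le t\}/t)$ to obtain

$$
\mathbb E[Y_i\mid\text{past}]\le-\rho_i/2+t\log(1+\rho_i/t).
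$$

When $\rho_i\ge10t$ this is at most $-\rho_i/4$, because $\log(1+x)\le x/4$ for $x\ge10$. Also $\mathbb E[Y_i\mid\text{past}]\le0$ always, by Jensen's inequality. Thus $\mathbb E[Y_i\mid\text{past}]\le-b_i/4$ for every null.

Let $N$ be the number of signals with $b_i>0$. Taking expectations in (8),

$$
\frac14\,\mathbb E\sum_{i\in[n]\setminus F}b_i+j\,G_r(t)\,|A|\le j\,\mathbb EN+\log\frac1{w(A)}+m\log12. \tag{9}
$$

This has two consequences. First, $\mathbb EB_n=O(mL)$. Since $b_i>0$ implies $b_i\ge n^{-r+\delta}$, and $q/[(j+1)(j+2)]=n^{-o(1)}$, Proposition 1(b) applies. The expected number of missed signals is therefore at most $m-\mathbb EN+o(1)m$.

Second, since $G_r(t)\to1$, (9) gives

$$
\frac{m-\mathbb EN}m\le\frac{|F\setminus A|}m+\frac{\log(1/w(A))}{jm}+o(1)\le\mathrm{cost}_w(F,r)+\frac\delta{r-\delta}+o(1).
$$

As $\delta$ is arbitrary, the result follows. ∎

### 6.4 The static risk

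Let $F\sim\pi$, where $\pi$ is a prior on the $m$-subsets of $[n]$. Put $h(A)=\pi\{F:A\subset F\}$, and note that $\sum_Ah(A)=2^m$. For $F$ in the support of $\pi$, define

$$
c(F,u)=\min_{A\subset F}\Big\{\frac{\log(1/h(A))}L+u\,|F\setminus A|\Big\}.
$$

Let $A_u=A_u(F)$ be a minimizer of largest size, with ties broken in a fixed way. The function $c(F,\cdot)$ is concave and piecewise linear, vanishes at $0$, and has right derivative $|F\setminus A_u|$. Hence $s(u):=\mathbb E|F\setminus A_u|/m$ is nonincreasing, and

$$
\frac{\mathbb E\,c(F,r)}m=\int_0^rs(u)\,du. \tag{10}
$$

**Lemma 2.** *Fix $r,\delta>0$, and let the data have strength $u\in[0,r]$. Let $A=A(F)\subset F$ be a function of $F$ such that, almost surely,*

$$
h(A\cup C)\le h(A)\,n^{-(u+\delta)|C|}\qquad\text{for all }C\subset F\setminus A. \tag{11}
$$

*Then $p_i=\mathbb P(i\in F\setminus A\mid X,A)$ satisfies $\mathbb E\sum_ip_i^2=o(1)\,m$, uniformly in $u$, $m$, $\pi$ and $A(\cdot)$.*

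*Proof.* Let $F'$ be a conditionally independent copy of $F$ given $(X,A)$. Then $\mathbb E\sum_ip_i^2=\mathbb E|(F\cap F')\setminus A|$. Fix $\theta\in(0,1)$ and set

$$
U=\sum_{E:\,A(E)=A}\frac{\pi(E)}{h(A)}\prod_{i\in E\setminus A}g_u(X_i).
$$

Let $U'$ be the part of this sum with $|(E\cap F)\setminus A|\ge\theta m$. Given $(F,X)$, the probability that $|(F\cap F')\setminus A|\ge\theta m$ is $U'/U$.

We first bound $U$ from below. The joint law of $(A,X)$ is $h(A)\,U\,\mathbb P_A(dX)$, where $\mathbb P_A$ is the law of the data with signal set $A$. Therefore

$$
\mathbb P(U\le\theta2^{-m})\le\theta2^{-m}\sum_Ah(A)=\theta.
$$

Next we bound $U'$ from above. Let $\Delta=\sum_{i\in F}(\log g_u(X_i)-uL)_+$, so that $\mathbb E\Delta\le\kappa_nmL$. The likelihood ratios outside $F$ are independent with mean one. Grouping the sets $E$ by $C=(E\cap F)\setminus A$ and using (11),

$$
\mathbb E[U'\mid F,(X_i)_{i\in F}]\le\sum_{\substack{C\subset F\setminus A\\|C|\ge\theta m}}\frac{h(A\cup C)}{h(A)}\,n^{u|C|}e^\Delta\le2^mn^{-\delta\theta m}e^\Delta.
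$$

By Markov's inequality, $\Delta\le\delta\theta mL/2$ except with probability at most $2\kappa_n/(\delta\theta)$. Combining these bounds,

$$
\frac{\mathbb E|(F\cap F')\setminus A|}m\le2\theta+\frac{2\kappa_n}{\delta\theta}+\frac{(4n^{-\delta\theta/2})^m}\theta.
$$

Let $n\to\infty$ and then $\theta\to0$. ∎

**Proposition 3.** *Fix $r>2\delta>0$. The optimal static risk for $\pi$ satisfies*

*(a) $S_n(u)\ge s(u+\delta)-o(1)$, uniformly in $u\in[0,r]$;*

*(b) $S_n(r)\le s(r-2\delta)+o(1)$.*

*Proof.* (a) By minimality, $A=A_{u+\delta}$ satisfies (11). For any procedure $R$ and fixed $K$, the Cauchy–Schwarz inequality and Lemma 2 give

$$
\mathbb E|R^\circ\cap(F\setminus A)|=\mathbb E\sum_{i\in R^\circ}p_i\le\Big(Km\ \mathbb E\sum_ip_i^2\Big)^{1/2}=o(1)\,m.
$$

By (7), the risk of $R$ is at least $s(u+\delta)-1/K-o(1)$, and $K$ is arbitrary.

(b) Put $v=r-\delta$, $v'=r-\delta/2$ and $H=\{i\le n:P_i\le n^{-v'}\}$. Let $\hat B$ maximize

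$$
\psi(B)=L^{-1}\log h(B)+v|B|
$$

over $B\subset H$, and write $\hat A=\hat B\cap F$. Consider

$$
Y=\sum_{A\subset F}\ \sum_{C\subset H\setminus F}n^{v'|C|}\,\frac{h(A\cup C)}{h(A)}\ \ge1.
$$

For each $A\subset F$ we have $\sum_{C\subset[n]\setminus F}h(A\cup C)\le2^mh(A)$. Thus $\mathbb E[Y\mid F]\le4^m$, and $\mathbb E\log Y\le m\log4$. Looking at a single term of $Y$ gives

$$
\psi(\hat A)\le\psi(\hat B)\le\psi(\hat A)+L^{-1}\log Y-\tfrac\delta2|\hat B\setminus F|. \tag{12}
$$

In particular $\mathbb E|\hat B\setminus F|=o(1)m$.

Next, $\psi(\hat B)\ge\psi(A_v\cap H)\ge\psi(A_v)-v|F\setminus H|$. Together with (12), this yields

$$
L^{-1}\log(1/h(\hat A))+v|F\setminus\hat A|\le c(F,v)+\xi,\qquad \xi:=v|F\setminus H|+L^{-1}\log Y.
$$

Here $\mathbb E\xi=o(1)m$ by Lemma 1(a). The left side is at least $c(F,v-\delta)+\delta|F\setminus\hat A|$, while $c(F,v)\le c(F,v-\delta)+\delta|F\setminus A_{v-\delta}|$. Hence $\mathbb E|F\setminus\hat B|/m\le s(r-2\delta)+o(1)$.

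Now reject $\hat B$ if $|\hat B|\ge\theta m$, and nothing otherwise. The FDP is at most $|\hat B\setminus F|/(\theta m)$ and the FNP is at most $|F\setminus\hat B|/m+\theta$. Since $\theta>0$ is arbitrary, (b) follows. ∎

### 6.5 Proof of Theorem 1

Fix $r$ and $m$, and let $\bar R(F)=r^{-1}\int_0^r\mathrm{risk}(R_u;F,u)\,du$. Let $\mathcal W$ be the compact convex set of distributions $w$ on subsets of $[n]$ with $w(\emptyset)\ge2^{-m}$. For $|F|=m$, define

$$
k(w,F)=-\frac1{rmL}\log\sum_{A\subset F}w(A)\,n^{-r|F\setminus A|}.
$$

This is continuous and convex in $w\in\mathcal W$. The sum has $2^m$ terms, so

$$
k(w,F)\le\mathrm{cost}_w(F,r)\le k(w,F)+\frac{\log2}{rL}. \tag{13}
$$

Let $\pi$ be any prior on $m$-subsets. The choice $w=2^{-m}h$ lies in $\mathcal W$, and by (10) and (13),

$$
\mathbb E_\pi k(w,F)\le\frac1r\int_0^rs(u)\,du+\frac{\log2}{rL}.
$$

On the other hand, Proposition 3(a) gives, for every small $\delta>0$,

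$$
\mathbb E_\pi\bar R(F)\ge\frac1r\int_0^rs(u+\delta)\,du-o(1)\ge\frac1r\int_0^rs(u)\,du-\frac\delta r-o(1).
$$

Consequently, uniformly in $m$,

$$
\max_\pi\min_{w\in\mathcal W}\mathbb E_\pi\big[k(w,F)-\bar R(F)\big]\le o(1).
$$

The objective is continuous, convex in $w$ and linear in $\pi$, and both sets are compact and convex. The minimax theorem (Sion, 1958) allows us to exchange the maximum and the minimum. With (13), we obtain a single $w_{m,r}$ such that

$$
\mathrm{cost}_{w_{m,r}}(F,r)\le\bar R(F)+o(1)\qquad\text{for all }F\text{ with }|F|=m.
$$

Enumerate the positive rationals as $r_1,r_2,\dots$. Let $w_n=\sum_{m\le n}\sum_{l\ge1}2^{-m-l}w_{m,r_l}$, with the remaining mass placed on $\emptyset$. Replacing $w_{m,r_l}$ by $w_n$ increases the cost by at most $(1+l)\log2/(r_lL)$. Proposition 2 now proves the theorem for rational $r$ and all means at least $\mu(r)$.

For general $r$, apply this result at a rational $r'<r$. It gives the bound $(r/r')\bar R(F)+o(1)$. Since $\bar R\le2$, letting $r'\uparrow r$ completes the proof. ∎

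### 6.6 Proof of Theorem 2

**Necessity.** Clearly $S_n\le T_n$. Take $q=1/\log n$, and let $R_u$ be the static Bayes rule at strength $u$, with ties broken in a fixed order. Averaging Theorem 1 over $\pi_n$ and using (3),

$$
T_n(r)\le\frac1r\int_0^rS_n(u)\,du+o(1).
$$

Theorem 4 and (3) give $T_n(r)\to0$ for $r>\beta$. The conditions follow by dominated convergence and right-continuity.

**Sufficiency.** Let $(S,T)$ satisfy the conditions. We construct priors in which the position of each signal is a linear function of its own random symbols and those of *later* signals. The number of symbols per signal will determine $S$, and the number of available positions will determine $T$.

*Step 1: discretization.* Let $M=\lfloor L^{1/3}\rfloor$ and $\tau=\beta/M$. For $r<\beta$, put $r_-=\tau\lfloor r/\tau\rfloor$ and

$$
S^M(r)=\frac{\lceil MS(r_-)\rceil}M,\qquad T^M(r)=\max\Big\{S^M(r),\frac{\lfloor MT(r_-+\tau)\rfloor}M\Big\}.
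$$

Set both to zero for $r\ge\beta$. These step functions are nonincreasing, and they converge to $S$ and $T$ at the common continuity points.

There are nonincreasing integer sequences $(a_k)$ and $(d_k)$, $k\in[M]$, with $0\le a_k\le d_k\le M$, such that

$$
MS^M(r)=\#\{k:\tau a_k>r\},\qquad MT^M(r)=\#\{k:\tau d_k>r\}.
$$

We have $S^M\ge S$ and $T^M\le\max\{S^M,T\}$. The monotonicity of $S^M$ and the hypothesis on $T$ therefore give

$$
rMT^M(r)\le M\int_0^rS^M(u)\,du=\sum_k\min(\tau a_k,r). \tag{14}
$$

*Step 2: a matrix with prescribed ranks.* Let $Q$ be the largest power of $2$ not exceeding $n^\tau$. Then $\sigma:=\log Q/(\tau L)\to1$, and $Q>2^MM^2$ for large $n$.

Consider matrices over the field $\mathbb F_Q$ with row groups of sizes $d_1,\dots,d_M$ and column groups of sizes $a_1,\dots,a_M$. Require the entries in row group $k$ and column group $l$ to vanish when $l<k$. We claim that there is such a matrix $\Lambda$ for which, for every $I\subset[M]$, the rows in the groups of $I$ have rank

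$$
\mathrm{rk}(I)=\min_{0\le y\le M}\Big\{\sum_{k\in I,\ k\le y}d_k+\sum_{l>y}a_l\Big\}. \tag{15}
$$

The right side is the size of a smallest set of rows and columns covering all permitted entries in these rows. Indeed, each $y$ gives a cover. Conversely, if the first uncovered row lies in group $y+1$, the cover must contain all columns of the groups $l>y$.

The rank is at most this number. By König's theorem, there are that many permitted entries in distinct rows and columns, so the corresponding minor is a nonzero polynomial in the permitted entries. Choose one such minor for each $I$. Their product is a nonzero polynomial of degree at most $2^MM^2<Q$, so it is nonzero at some point over $\mathbb F_Q$. This proves the claim.

*Step 3: the prior.* A *block* consists of $M$ consecutive *cells*. Cell $k$ has $Q^{d_k}\le n^\beta$ hypotheses, labelled by $\mathbb F_Q^{d_k}$. Draw $\zeta$ uniformly from $\mathbb F_Q^{a_1+\dots+a_M}$. Put one signal in cell $k$, at the label $\Lambda_k\zeta$, where $\Lambda_k$ is row group $k$.

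Use $\lfloor n^{1-\beta}/M\rfloor$ independent consecutive blocks, and make all remaining hypotheses null. Then $m\sim n^{1-\beta}$. If $A\subset F$ consists of the signals in the cells $I$ of one block, then

$$
h(A)=Q^{-\mathrm{rk}(I)}=n^{-\sigma\tau\,\mathrm{rk}(I)}, \tag{16}
$$

and $h$ is multiplicative across blocks.

*Step 4: the static curve.* By (15),

$$
\min_I\big\{\tau\,\mathrm{rk}(I)+u(M-|I|)\big\}=\min_y\Big\{\sum_{k\le y}\min(\tau d_k,u)+\sum_{l>y}\tau a_l\Big\}=\sum_k\min(\tau a_k,u).
$$

For the last equality, each summand in the middle expression is at least the corresponding $\min(\tau a_k,u)$, and equality holds throughout when $y=\#\{k:\tau a_k>u\}$.

By (16), $c(F,u)/m=M^{-1}\sum_k\min(\sigma\tau a_k,u)$, so $s(u)=S^M(u/\sigma)$. Proposition 3 gives $S_n(r)\to S(r)$ at every continuity point $r>0$ of $S$.

*Step 5: upper bound on the sequential curve.* Apply LOND with $q=1/\log n$, taking $\lambda_i=q/(mQ^{d_k})$ in cell $k$ of every block and $\lambda_i=0$ elsewhere. These weights sum to $q$.

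Fix $0<r'<r$. A signal in a cell with $\tau d_k\le r'$ has $\lambda_i\ge qn^{-r'}/m$. By Proposition 1(a) and (3), $T_n(r)\le T^M(r')+o(1)$.

*Step 6: lower bound on the sequential curve.* Now fix $r'>r$ and let $x=MT^M(r')$. We may assume $x\ge1$. Call the first $x$ cells of a block its *head*. These cells have $\tau d_k>r'$.

For $I\subset[x]$ and any $y$, (14) gives

$$
\sum_{l>y}\tau a_l\ge\Big(\sum_l\min(\tau a_l,r')-r'y\Big)_+\ge r'(x-y)_+\ge r'\,|I\setminus[y]|.
$$

Also $\sum_{k\in I,\,k\le y}\tau d_k\ge r'|I\cap[y]|$. By (15), $\tau\,\mathrm{rk}(I)\ge r'|I|$.

By (16), for large $n$ the law of the signals in one head satisfies (11) with $A=\emptyset$, $u=r$ and $\delta=(r'-r)/2$. For $i$ in a head, let $p_i$ be the probability that $i\in F$ given all observations in that head. Applying Lemma 2 to each head and summing,

$$
\mathbb E\sum_{i\in\text{heads}}p_i^2=o(1)\,m.
$$

Let $R$ be any sequential procedure, and fix $K$. For $i$ in a head, the event $\{i\in R^\circ\}$ depends only on the observations in that head, the earlier blocks, and the procedure's randomization. The last two are independent of the current block. Hence

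$$
\mathbb P(i\in R^\circ\cap F)=\mathbb E\big[\mathbb 1\{i\in R^\circ\}\,p_i\big].
$$

Since $|R^\circ|\le Km$, the Cauchy–Schwarz inequality shows that $R^\circ$ finds only $o(1)m$ signals in the heads, in expectation. The heads contain a fraction $x/M$ of all signals. By (7), and since $K$ is arbitrary, $T_n(r)\ge T^M(r')-o(1)$.

In Steps 5 and 6, let $n\to\infty$ and then let $r'\to r$ through common continuity points of $S$ and $T$. We obtain $T_n(r)\to T(r)$ at every continuity point $r>0$ of $T$. ∎

### 6.7 Proof of Theorem 3

Degrade the data to strength $u$ and run $R$ on the degraded stream. Given the past and the randomization of $R$, let $b_i$ be the probability that $R$ would reject $\mathbb H_i$ if the next observation were null. Let $R'$ apply (2) to the original P-values, with $\lambda_i=q\,\ell_i[b]$ for $i\le n$ and $\lambda_i=0$ afterwards.

For the analysis, fix $K$. Let $b_i^\circ=b_i$ if $R$ has made fewer than $Km$ rejections before time $i$, and $b_i^\circ=0$ otherwise. Then $\ell_i[b]\ge\ell_i[b^\circ]$, and

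$$
\mathbb E\sum_{i\le n}b_i^\circ\le m+\mathbb E|R^\circ\setminus F|\le(K+1)m.
$$

Put $\delta=(r-u)/2$, so that $n^{-r+\delta}=n^{-u-\delta}$. By the Neyman–Pearson lemma, $R^\circ$ rejects a signal $i$ with conditional probability at most $G_u(b_i^\circ)$. Lemma 1(a) then gives

$$
\mathbb E\,\#\{i\in F:b_i^\circ\ge n^{-r+\delta}\}\ge\mathbb E|R^\circ\cap F|-o(1)\,m.
$$

By Proposition 1(b), $R'$ misses only $o(1)m$ of these signals in expectation. Now use (7) and let $K\to\infty$. ∎

### 6.8 Proof of (6)

Every nonempty set $A$ of signals within one block has $h(A)=1/\lfloor n^\beta\rfloor$. Thus $s(u)\to\mathbb 1\{u<\beta/J\}$ for $u\ne\beta/J$, and Proposition 3 gives $S$.

Let $x=\min\{J,\lfloor\beta/r\rfloor\}$. Since $xr<\beta$, the signals in the first $x$ replicates of a block satisfy (11) with $A=\emptyset$, $u=r$ and some $\delta>0$. Taking these replicates as the head in Step 6 gives $T_n(r)\ge x/J-o(1)$.

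For the matching upper bound, we may assume $x<J$. Choose $\delta>0$ with $(x+1)(r-\delta)>\beta$. In replicate $k>x$, reject an item when its first $k$ P-values are all at most $n^{-r+\delta}$. The expected number of false rejections is $o(1)$ per block, and each signal in these replicates is rejected with probability tending to one. The risk therefore tends to $x/J$. ∎
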